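# Sharp Phase Transitions Force Wide Two-Layer Denoisers under Every Training Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Aranguri and Insulla removed a jump in the mean squared error (MSE) of a two-layer autoencoder by dilating time, and conjectured that for general data one can resolve phase transitions by dilating near such jumps. We prove a limit on this approach that applies to every data distribution with a finite fourth moment. Suppose the optimal MSE, normalized by that moment, falls by a constant while the log signal-to-noise ratio increases by $\delta$. Then every two-layer denoiser that is nearly optimal at the end of the fall has width $\exp(\Omega(\delta^{-1/2}))$ as $\delta\to0$. The bound does not depend on the dimension or the schedule, and it allows arbitrary weights and arbitrary square-integrable neurons. Examples show that it can be improved at most in the power of $\delta$. In contrast, on the time scale $d^{-1/2}$ where their jump occurs, a width independent of the dimension $d$ suffices for all data of norm at most $\sqrt d$.

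## 1 Introduction

A flow-based generative model is trained by fitting a denoiser at each noise level. In high dimension, important features of the data are often decided within a short range of noise levels. It is then natural to locate this range and spend more time on it.

Aranguri & Insulla (2024) carry this out for a two-mode Gaussian mixture in $\mathbb R^d$. As $d\to\infty$, the MSE develops a jump at time zero. They stretch the times of order $d^{-1/2}$ and find, by a statistical physics calculation, that an autoencoder with one hidden neuron follows the transition and recovers the mode probabilities. At the end of their Section 4 they conjecture that, for general data, MSE jumps mark phase transitions which can be resolved by dilating near the jump.

A dilation can spread out the fall of any continuous curve, so the substance of the conjecture is whether the network can follow that fall. We read "resolved" as requiring at least that the network has nearly optimal MSE throughout the stretched window. Our contributions are the following.

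- We prove that, for a target with fourth moment at most one, a two-layer network of width $W$ cannot beat the optimal denoiser for $e^{\delta}$ times more noise variance by more than $C\sqrt\delta\log(W/\delta)$ (Theorem 1). The neurons only need to be square-integrable.
- We deduce that following a jump of height $h$ and length $\delta$ in log signal-to-noise ratio takes width $\delta\exp(ch/\sqrt\delta)$, under every schedule (Corollary 1). Much narrower networks remain suboptimal over a whole interval after the jump (Corollary 2).
- We give a distribution on $\{\pm1\}^d$ that can be denoised at time $1/2$ with $O(d\log d)$ operations, but for which two-layer networks need width $\exp(d^{\Omega(1)})$ (Corollary 3). In the sense above, the conjecture therefore fails for two-layer autoencoders of polynomial width.
- We show that the exponent $1/2$ of $\delta$ cannot be raised above $1$ for general targets, or above $2$ for denoising (Proposition 2). We also observe that bounded width does suffice on the scale $d^{-1/2}$, for all data of norm at most $\sqrt d$ (Proposition 1).

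## 2 Related Works

**Phase transitions and schedules.** Biroli et al. (2024) and Li & Chen (2024) locate the windows in which a diffusion model commits to a class. Aranguri et al. (2025) design dilations for the exact velocity field. Cui et al. (2024) and Klinger et al. (2026) study the training of small autoencoders on Gaussian mixtures with a few modes. In those two works, as in Aranguri & Insulla (2024), the network can represent the exact denoiser. We ask when the MSE curve already rules this out.

**Hardness from sharp transitions.** Ghio et al. (2024) identify first-order transitions as an obstacle to diffusion sampling in spin glass and inference models. Two works are closest to ours in that they derive a lower bound from sharpness alone. Gamarnik et al. (2023) show that Boolean functions with sharp thresholds need large bounded-depth circuits. Yu & Zadik (2026) show that a discontinuity of the optimal MSE defeats estimators that are stable under noise. Two-layer networks need not be stable, even at linear width (Section 4.2), so a different argument is required.

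**Width of two-layer networks.** Eldan & Shamir (2016) prove an exponential lower bound for a specially built function and input law. Daniely (2017), Safran et al. (2023) and Bortolotto et al. (2026) treat other targets under bounds on the weights. Dogariu & Bruna (2026) construct measures whose scores need wide shallow networks. These results use the structure of the target function. We use only two values of the optimal MSE and no bound on the weights. We know of no earlier superpolynomial width bound of this kind.

## 3 Background

**Data and schedule.** Let $x_1\in\mathbb R^d$ be a data sample and $x_0\sim\mathcal N(0,I_d)$ independent noise. A schedule is a continuous increasing function $\tau_t$ running from $0$ to $1$, and the interpolant is $(1-\tau_t)x_0+\tau_tx_1$. Dividing by $\tau_t$, we may assume that the network receives
$$y_\gamma=x_1+\gamma^{-1/2}x_0,\qquad \gamma=\tau_t^2/(1-\tau_t)^2 .$$
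We call $\gamma$ the signal-to-noise ratio (SNR). A dilation changes how long the schedule stays near each $\gamma$, but not the estimation problem posed there.

**Loss function.** A *target* is a random vector $g$ such that $(x_1,g)$ is independent of $x_0$. The choice $g=x_1/\sqrt d$ gives the denoising error per coordinate studied by Aranguri & Insulla. One may also take $g$ to be a class label. Define
$$\mathrm{mse}(f,\gamma)=\mathbb E|f(y_\gamma)-g|^2,\qquad \mathrm{mmse}(\gamma)=\mathbb E\big|\mathbb E[g\mid y_\gamma]-g\big|^2 .$$
The function $\mathrm{mmse}$ is nonincreasing. We always normalize so that $\mathbb E|g|^4\le1$.

**Network architecture.** A *network of width* $W\ge1$ is a function
$$f(y)=Ay+v+\sum_{j=1}^Wu_j\,\phi_j(w_j\cdot y).\tag{1}$$
The matrix $A$, the vectors $v,u_j,w_j$ and the measurable functions $\phi_j:\mathbb R\to\mathbb R$ are arbitrary, provided each term is square-integrable at the SNR where $f$ is used. A different network may be used at each SNR. The autoencoder of Aranguri & Insulla has $W=1$, a scalar skip connection and a tanh activation. Our lower bounds hold for all choices of parameters, and hence for every training algorithm and sample size.

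**Jumps.** We say that there is a *jump of height $h>0$ and length $\delta$ at $\gamma$* if
$$\mathrm{mmse}(\gamma)-\mathrm{mmse}(e^{\delta}\gamma)\ge h .$$
For the two-mode mixture, the fall of the MSE converges to a fixed continuous function of $\gamma d$. It is abrupt in $\tau$, but its length in the above sense is of order one. On this scale, a bounded width suffices for much more general data.

**Proposition 1.** *For all $\kappa,\varepsilon>0$ there is $W=W(\kappa,\varepsilon)$ with the following property. If $|x_1|\le\sqrt d$ almost surely, $g=x_1/\sqrt d$ and $\gamma\le\kappa^2/d$, then some network of width $W$, with sine and cosine activations, satisfies $\mathrm{mse}(f,\gamma)\le\mathrm{mmse}(\gamma)+\varepsilon$.*

The proof, in Appendix C, is elementary. The rest of the paper concerns jumps of small length.

## 4 Learning

### 4.1 A lower bound for all data

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every dimension, every data distribution and every target with $\mathbb E|g|^4\le1$. For all $\gamma>0$ and $0<\delta\le1/2$, every network (1) of width $W$ satisfies*
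$$\mathrm{mse}(f,\gamma)\ \ge\ \mathrm{mmse}(e^{-\delta}\gamma)-C\sqrt\delta\,\log(W/\delta).$$

See Appendix B for the proof. Applying the theorem at SNR $e^\delta\gamma$ and solving for $W$ gives the following.

**Corollary 1 (Short jumps need wide networks).** *Suppose there is a jump of height $h$ and length $\delta\le1/2$ at $\gamma$. If a network satisfies $\mathrm{mse}(f,e^\delta\gamma)\le\mathrm{mmse}(e^\delta\gamma)+h/2$, then*
$$W\ \ge\ \delta\exp\Big(\frac{h}{2C\sqrt\delta}\Big).$$

For constant $h$, the width must be superpolynomial in $d$ as soon as $\delta=o(1/\log^2d)$.

The theorem also limits which dilations can be needed. Suppose networks of width $W$ come within $\varepsilon$ of the optimal MSE at every SNR. Then every jump of length $\delta\le1/2$ has height at most $\varepsilon+C\sqrt\delta\log(W/\delta)$. So whenever bounded width suffices, the single change of variable $t=\log\gamma$ already removes all discontinuities of height above $\varepsilon$ from the limiting curve.

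### 4.2 Moving a network to a higher noise level

To prove Theorem 1, we turn a network into an estimator that tolerates slightly more noise. The two obvious ways of doing so both fail.

- One could leave the network unchanged. But $(|y|^2-d)/\sqrt d$ has width $d$ and is of order one under $\mathcal N(0,I_d)$, while it is of order $\delta\sqrt d$ under $\mathcal N(0,e^\delta I_d)$.
- One could undo the extra noise with the backward heat flow, as is classical for polynomials. But this multiplies $\cos(\Omega y_1)$ by about $e^{\delta\Omega^2/2}$.

A product of these two functions has both defects. Moreover, neurons with unbounded weights may cancel, so they cannot be estimated one at a time.

Fix directions $w_1,\dots,w_W\in\mathbb R^d$. Let $\mathcal F$ be the space of finite complex linear combinations of the functions $e^{i\xi\cdot y}$ with $\xi\in\bigcup_j\mathbb Rw_j$. Let $G\sim\mathcal N(0,I_d)$.

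**Theorem 2.** *Let $0<\delta\le10^{-3}$. There is a linear map $T:\mathcal F\to\mathcal F$ that commutes with translations, fixes constants, and satisfies*
$$\big\|(Tf)(e^{\delta}G)\big\|_{2/(1+\sqrt\delta)}\ \le\ (W/\delta)^{C_0\sqrt\delta}\,\big\|f(e^{\delta/2}G)\big\|_2\qquad\text{for all }f\in\mathcal F,$$
*where $C_0$ is a universal constant.*

The map $T$ applies a low-pass filter adapted to the directions $w_j$, followed by the backward heat flow. The filter has a parameter $s$. Ignoring powers of $\delta$, it costs a factor $W^{O(s)}$ at the original noise level, and a factor $W^{O(1)}$ once the noise variance is raised by $s/3$. Interpolating between these two bounds gives $W^{O(s+\delta/s)}$, and we take $s\approx\sqrt\delta$. The proof is in Appendix A.

## 5 Generation

Take $g=x_1/\sqrt d$ and a measurable family of networks $(f_\gamma)$. Its total excess loss is
$$\mathcal E=\frac d2\int_0^\infty\big(\mathrm{mse}(f_\gamma,\gamma)-\mathrm{mmse}(\gamma)\big)\,d\gamma .$$
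This quantity is unchanged by dilations. Whenever Girsanov's theorem applies, it is the KL divergence between the path laws of the exact and the learned stochastic sampler (see Montanari, 2023).

**Corollary 2 (The learned transition is late).** *There is a universal $c>0$ such that the following holds. Put $\delta_W=ch^2/\log^2(2W/h)$, and suppose there is a jump of height $h$ and length at most $\delta_W/2$ at $\gamma_0$. Then every network of width $W$ satisfies*
$$\mathrm{mse}(f,\gamma)\ge\mathrm{mmse}(\gamma)+h/2\qquad\text{for }e^{\delta_W/2}\gamma_0\le\gamma\le e^{\delta_W}\gamma_0 .$$
*Consequently, every family of networks of width $W$ has $\mathcal E\ge h\gamma_0\delta_Wd/8$.*

Suppose that $h$ and $\gamma_0$ are of order one and the jump has length $o(1/\log^2d)$. Then polynomial width forces $\mathcal E=\Omega(d/\log^2d)$. This is a statement about the learned denoiser and the sampling paths. We do not claim a lower bound on the distance between the final output law and the data.

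## 6 Examples

### 6.1 A jump that a deep computation can pass

**Corollary 3.** *There are constants $c',\varepsilon_0>0$ such that, for every large power of two $d$, some distribution on $\{\pm1\}^d$ has both of the following properties at $\tau=1/2$, with $g=x_1/\sqrt d$.*

1. *An estimator using $O(d\log d)$ operations has MSE $o(1)$.*
2. *Every network (1) with MSE at most $\varepsilon_0$ has width at least $\exp(d^{c'})$.*

The distribution is uniform on a polar code. The proof of the lower bound, in Appendix B, uses only that the code is reliable at a rate close to capacity.

### 6.2 How far the bound can be improved

**Proposition 2.** *For every large $d$, each of the following holds for some data distribution on $\mathbb R^d$, some $\gamma$, some $\delta=\delta_d\to0$ and some network $f$ of width $W=d$.*

1. *The target is a balanced label in $\{0,1\}$, $\mathrm{mmse}(e^{-\delta}\gamma)\ge0.24$, $\mathrm{mse}(f,\gamma)\le0.02$ and $W\le e^{47/\delta}$.*
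2. *The target is $x_1/\sqrt d$ with $|x_1|=\sqrt d$, $\mathrm{mmse}(e^{-\delta}\gamma)\ge0.99$, $\mathrm{mse}(f,\gamma)\le0.01$ and $W\le e^{73/\delta^2}$.*

See Appendix C for the proof. Thus the width that a jump of length $\delta$ forces by itself is $\exp(\delta^{-\Theta(1)})$. We do not determine the exact power. It lies in $[1/2,1]$ for general targets and in $[1/2,2]$ for denoising.

## A Proof of Theorem 2

Throughout, $G,G_1,G_2,\dots,a,b$ are independent standard Gaussian vectors in $\mathbb R^d$, and $\zeta=(a+ib)/\sqrt2$. Norms $\|\cdot\|_p$ of functions on $\mathbb R^d$ refer to the standard Gaussian measure. The product $z\cdot z'=\sum_iz_iz_i'$ on $\mathbb C^d$ is bilinear.

The heat operator $P_t=e^{t\Delta/2}$ multiplies $e^{i\xi\cdot y}$ by $e^{-t|\xi|^2/2}$. It is defined for every real $t$, both on $\mathcal F$ and on polynomials. Elements of $\mathcal F$ extend to entire functions on $\mathbb C^d$.

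We use four standard facts. The first two come from the theory of the Segal–Bargmann transform (Bargmann, 1961).

**(F1)** For $H\in L^2$, the function $\mathcal BH(z)=\mathbb E[H(G)e^{z\cdot G-z\cdot z/2}]$ is entire and satisfies $|\mathcal BH(z)|\le\|H\|_2e^{|z|^2/2}$. For each fixed $a$,
$$\mathbb E_b\Big|\mathcal BH\Big(\frac{a\pm ib}{\sqrt2}\Big)\Big|^2=\mathbb E_G\Big|H\Big(\frac{a+G}{\sqrt2}\Big)\Big|^2 .$$
This is Plancherel's identity, because $\beta\mapsto e^{-|\beta|^2/2}\mathcal BH(\alpha+i\beta)$ is the unitary Fourier transform of $y\mapsto H(\alpha+y)e^{-|y|^2/2}$.

**(F2)** If $\Phi$ is entire and $|\Phi(z)|=O(e^{c|z|^2})$ for some $c<1$, then $\mathbb E[\Phi(\bar\zeta)e^{\lambda\cdot\zeta}]=\Phi(\lambda)$ for all $\lambda\in\mathbb C^d$. To see this, expand the exponential and integrate each coordinate in polar form.

**(F3)** (Nelson, 1973.) Let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $\rho I_d$, where $0\le\rho\le s\le1$. Then $\mathbb E[\varphi(Z_1)\varphi(Z_2)]\le\|\varphi\|_{1+s}^2$ for every $\varphi\ge0$.

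**(F4)** (Stein, 1970, Chapter III; Liskevich & Perelmuter, 1995.) For $1<p<\infty$, the Ornstein–Uhlenbeck semigroup $U_\lambda\varphi(z)=\mathbb E\varphi(e^{-\lambda}z+\sqrt{1-e^{-2\lambda}}\,G)$ extends to an analytic family of contractions of $L^p$ on the sector $|\arg\lambda|<\frac\pi2(1-|2/p-1|)$.

### A.1 A pointwise bound that ignores the weights

For $F=\sum_\xi c_\xi e^{i\xi\cdot z}\in\mathcal F$, let $F_k=\sum_\xi c_\xi(i\xi\cdot z)^k/k!$ be its homogeneous part of degree $k$. Set
$$\|F_k\|^2=\sum_{\xi,\xi'}c_\xi\overline{c_{\xi'}}\,\frac{(\xi\cdot\xi')^k}{k!},\qquad\|F\|^2=\sum_k\|F_k\|^2,\qquad[F]=\sum_k(k+1)^8\|F_k\| .$$

Let $\alpha_1,\dots,\alpha_m\in\mathbb C$ be such that $q=\sum_l\alpha_l^2$ is real. Put $t=\sum_l|\alpha_l|^2$ and $X=\sum_l\alpha_lG_l$. A Gaussian integral gives
$$\mathbb E\Big[e^{i\xi\cdot X+q|\xi|^2/2}\ \overline{e^{i\xi'\cdot X+q|\xi'|^2/2}}\Big]=e^{t\,\xi\cdot\xi'} .$$
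Comparing the parts of degree $k$ in $\xi$ and in $\xi'$, we obtain
$$\mathbb E|(P_{-q}F_k)(X)|^2=t^k\|F_k\|^2,\qquad\mathbb E|(P_{-q}F)(X)|^2=\sum_kt^k\|F_k\|^2 .\tag{2}$$
In particular, $\|F\|^2=\mathbb E|F(\zeta)|^2$.

The width enters only through the next lemma. It rests on the fact that the translates of a sum of few ridge polynomials span a small space, as in the partial derivative method of Nisan & Wigderson (1996).

**Lemma 1.** *There is a measurable function $K:\mathbb R^d\to[1,\infty]$, depending only on $w_1,\dots,w_W$, with $\mathbb EK(G)\le2W$ and the following property. If $m\le5$, $\sum_l|\alpha_l|^2=1$ and $q=\sum_l\alpha_l^2$ is real, then*
$$\Big|(P_{-q}F)\Big(\sum_{l=1}^m\alpha_lz_l\Big)\Big|\le[F]\prod_{l=1}^mK(z_l)^{1/2}\qquad\text{for all }F\in\mathcal F\text{ and }z_1,\dots,z_m\in\mathbb R^d .$$

*Proof.* Let $V_k$ be the span of the polynomials $(w_j\cdot z)^n$ with $j\le W$ and $0\le n\le k$. Take an orthonormal basis $(e_i)$ of $V_k$ in $L^2$, and put $K_k=\sum_i|e_i|^2$. Then $\mathbb EK_k(G)=\dim V_k\le W(k+1)$. Hence $K=\sum_{k\ge0}(k+1)^{-3}K_k$ has mean at most $2W$, and $K\ge K_0=1$.

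The polynomial $P_{-q}F_k$ belongs to $V_k$. By the multinomial theorem, the function $(z_1,\dots,z_m)\mapsto(P_{-q}F_k)(\sum_l\alpha_lz_l)$ belongs to $V_k^{\otimes m}$. By (2), its $L^2$ norm is $\|F_k\|$. Expanding it in the product basis and applying Cauchy–Schwarz shows that its modulus at every point is at most
$$\|F_k\|\prod_lK_k(z_l)^{1/2}\le(k+1)^{3m/2}\|F_k\|\prod_lK(z_l)^{1/2}.$$
Finally, $\sum_kP_{-q}F_k=P_{-q}F$ pointwise, by Taylor expansion of $e^{i\xi\cdot z+q|\xi|^2/2}$ in $\xi$. Summing over $k$ and using $3m/2\le8$ finishes the proof. ∎

The inequality holds at every point, so we may apply it to correlated or equal $z_l$.

### A.2 The filter

Fix
$$r=\lceil\delta^{-1/2}\rceil,\qquad s=1/r\in[\sqrt\delta/2,\sqrt\delta],\qquad p=\frac2{1+s}.$$
Define
$$\psi=\mathbf 1\{K\le2W/s\},\qquad\chi(\xi)=\mathcal B\psi(\sqrt s\,\xi)=\mathbb E\big[\psi(G)e^{\sqrt s\,\xi\cdot G-s\,\xi\cdot\xi/2}\big].$$
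Markov's inequality gives $\chi(0)\ge1-s$. Let $\chi(D)$ be the operator on $\mathcal F$ that multiplies $e^{i\xi\cdot y}$ by $\chi(\xi)$.

The vector $S=\sqrt s\,(G_1+\dots+G_r)$ is standard Gaussian. Multiplying $r$ copies of the formula for $\chi$ therefore gives
$$\chi^r=\mathcal B\Psi,\qquad\text{where }\ \Psi(S)=\mathbb E\Big[\prod_{l=1}^r\psi(G_l)\,\Big|\,S\Big]\in[0,1].\tag{3}$$

For $F=\sum_\xi c_\xi e^{i\xi\cdot z}\in\mathcal F$ and $\omega\in\mathbb C$, define the function
$$u_\omega(z)=\sum_\xi c_\xi\,\chi(\xi)\exp\big(ie^{\omega}\xi\cdot z+e^{2\omega}|\xi|^2/2\big).$$
For real $\omega$, this equals $(P_{-e^{2\omega}}\chi(D)F)(e^\omega z)$. We bound it at two values of $\omega$.

**Lemma 2.** $\|u_0\|_p\le\|F\|^{1-s}\,(2W[F])^{s}$.

*Proof.* Let $p'\ge2$ be the exponent conjugate to $p$, and let $H\in L^{p'}$. Write $\tilde\chi=\chi(-i\bar\zeta)$. We first show that
$$\mathbb E[H(G)u_0(G)]=\mathbb E\big[\mathcal BH(\bar\zeta)\,\tilde\chi\,F(\zeta)\big].\tag{4}$$
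By linearity it suffices to take $F=e^{i\xi\cdot z}$. The left side is then $\chi(\xi)\mathcal BH(i\xi)$. The right side has the same value by (F2), applied to $\Phi(z)=\mathcal BH(z)\chi(-iz)$. Indeed, (F1) gives $|\Phi(z)|=O(e^{(1+s)|z|^2/2})$.

For a function $Y$ of $(a,b)$, let $N[Y]=(\mathbb E_b|Y|^2)^{1/2}$, which is a function of $a$. By (F1) and Jensen's inequality, $\|N[\mathcal BH(\bar\zeta)]\|_{p'}\le\|H\|_{p'}$. In (4), apply Cauchy–Schwarz in $b$ and Hölder's inequality in $a$, and take the supremum over $H$. With $F$ evaluated at $\zeta$, this gives
$$\|u_0\|_p\le\|N[\tilde\chi F]\|_p .$$

We have $|\tilde\chi F|=|F|^{1-s}|\tilde\chi^rF|^{s}$ and $1/p=(1-s)/2+s$. Hölder's inequality, first in $b$ and then in $a$, yields
$$\|N[\tilde\chi F]\|_p\le\|N[F]\|_2^{1-s}\,\|N[\tilde\chi^rF]\|_1^{s}=\|F\|^{1-s}\,\|N[\tilde\chi^rF]\|_1^{s}.$$

It remains to bound the last norm. Lemma 1 with $(\alpha_1,\alpha_2)=(1,i)/\sqrt2$ gives $|F(\zeta)|\le[F]K(a)^{1/2}K(b)^{1/2}$. Next, $-i\bar\zeta=(-b-ia)/\sqrt2$. So (3) and (F1), with the roles of $a$ and $b$ exchanged, give $\mathbb E_a|\tilde\chi^r|^2\le1$ for every $b$. By Cauchy–Schwarz in $a$,
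$$\begin{aligned}\|N[\tilde\chi^rF]\|_1&\le[F]\ \mathbb E_a\Big[K(a)^{1/2}\big(\mathbb E_b[K(b)|\tilde\chi^r|^2]\big)^{1/2}\Big]\\&\le[F]\,\big(\mathbb EK(a)\big)^{1/2}\Big(\mathbb E_b\big[K(b)\,\mathbb E_a|\tilde\chi^r|^2\big]\Big)^{1/2}\le2W[F].\qquad∎\end{aligned}$$

**Lemma 3.** *Define $\eta>0$ by $e^{2\eta}=1+s/3$. Then $\|u_\eta\|_p\le2W(2W/s)^{3/2}[F]$.*

*Proof.* Checking on each exponential, we have for $y\in\mathbb R^d$
$$(P_{-(1+s/3)}\chi(D)F)(y)=\mathbb E\big[\psi(G)\,(P_{-(1-2s/3)}F)(y-i\sqrt s\,G)\big].\tag{5}$$
Take
$$\alpha_1=\alpha_2=\sqrt{(1-s/3)/2},\qquad\alpha_3=\alpha_4=\alpha_5=-i\sqrt s/3 .$$
Then $\sum|\alpha_l|^2=1$ and $\sum\alpha_l^2=1-2s/3$. Apply Lemma 1 with $z_3=z_4=z_5=G$. Since $K\le2W/s$ wherever $\psi\ne0$, the modulus of (5) at $y=\alpha_1(z_1+z_2)$ is at most
$$[F]\,(2W/s)^{3/2}\,K(z_1)^{1/2}K(z_2)^{1/2}.$$

Now let $z_1,z_2$ be standard Gaussian vectors with correlation $\rho=2s/(3-s)\le s$. Then $y$ has covariance $(1-s/3)(1+\rho)I_d=e^{2\eta}I_d$, so the $L^p$ norm of (5) is $\|u_\eta\|_p$. Applying (F3) to $\varphi=K^{p/2}$ gives
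$$\mathbb E\big[K(z_1)^{p/2}K(z_2)^{p/2}\big]\le(\mathbb EK(G))^{p}\le(2W)^p.\qquad∎$$

### A.3 Interpolation

Define
$$T=\chi(0)^{-1}P_{e^\delta-e^{2\delta}}\,\chi(D).$$
This operator multiplies each exponential by a scalar, so it commutes with translations. It also fixes constants.

Let $f\in\mathcal F$ satisfy $\|f(e^{\delta/2}G)\|_2=1$, and set $F=P_{e^\delta}f$. Then
$$(Tf)(e^\delta z)=u_\delta(z)/\chi(0).$$
By (2), $\sum_ke^{k\delta}\|F_k\|^2=1$. Hence $\|F\|\le1$, and Cauchy–Schwarz gives
$$[F]\le\Big(\sum_k(k+1)^{16}e^{-k\delta}\Big)^{1/2}=O(\delta^{-9}).$$
By Lemmas 2 and 3, there is a universal constant $C_1$ such that, with $Q=(W/\delta)^{C_1}$,
$$\|u_0\|_p\le Q^{s},\qquad\|u_\eta\|_p\le Q .$$

The map $\omega\mapsto u_\omega$ is entire with values in $L^p$, so $\log\|u_\omega\|_p$ is subharmonic. For real $\omega$ and $\lambda>0$, a direct calculation gives $U_\lambda u_\omega=u_{\omega-\lambda}$. By (F4), analytic continuation and continuity,
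$$\|u_{\omega-\lambda}\|_p\le\|u_\omega\|_p\qquad\text{whenever }|\arg\lambda|\le\tfrac\pi2(1-s).\tag{6}$$

Consider the circular sector
$$\Omega=\big\{\omega:\ 0<|\omega|<\eta/2,\ |\arg\omega|<\tfrac\pi2(1+s)\big\}.$$
On its straight sides, $|\arg(-\omega)|=\frac\pi2(1-s)$, so (6) started from $0$ gives $\|u_\omega\|_p\le Q^s$. On its arc, $|\arg(\eta-\omega)|\le\pi/6$, so (6) started from $\eta$ gives $\|u_\omega\|_p\le Q$.

Since $\eta\ge s/7$, we have $2\delta/\eta\le28\sqrt\delta<1$, and so $\delta\in\Omega$. The map $\omega\mapsto(2\omega/\eta)^{1/(1+s)}$ sends $\Omega$ conformally onto the right half of the unit disc. There, the harmonic measure of the arc at a real point $x$ is $\frac4\pi\arctan x$. The harmonic measure of the arc of $\Omega$ at $\delta$ is therefore
$$\theta\le\frac4\pi(28\sqrt\delta)^{1/(1+s)}\le36\sqrt\delta\,(\sqrt\delta)^{-\sqrt\delta}=O(\sqrt\delta).$$

The maximum principle gives $\|u_\delta\|_p\le Q^{s+\theta}$. Dividing by $\chi(0)\ge1-s$ and using $2/(1+\sqrt\delta)\le p$ proves Theorem 2. ∎

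## B Proofs of the lower bounds

### B.1 Proof of Theorem 1

Since $\mathrm{mmse}\le1$, taking $C$ large covers the case $\delta>10^{-3}$. Assume $\delta\le10^{-3}$, and write $\epsilon=\sqrt\delta$.

**Scalar targets.** Let $g$ be real with $\|g\|_4\le1$, and let $f$ be a sum of $W$ square-integrable ridge functions. Multiply all observations by $(\gamma e^\delta)^{1/2}$, and put $X=(\gamma e^\delta)^{1/2}x_1$. The observations at SNR $\gamma$ and $e^{-\delta}\gamma$ become
$$Y=X+e^{\delta/2}G,\qquad Y'=X+e^\delta G .$$

Finite sums of characters are dense in $L^2$ of any probability measure on $\mathbb R$, by uniqueness of Fourier transforms. Approximating each neuron separately, we may assume $f\in\mathcal F$. Let $R=\mathbb E|f(Y)-g|^2$ and $\Gamma=(W/\delta)^{C_0\epsilon}$.

Condition on $(X,g)$ and apply Theorem 2 to $f(X+\cdot)-g\in\mathcal F$. Its image under $T$ is $(Tf)(X+\cdot)-g$. Averaging over $(X,g)$ and using Jensen's inequality gives
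$$\|(Tf)(Y')-g\|_{2/(1+\epsilon)}\le\Gamma\sqrt R .$$

Let $H=g-\mathbb E[g\mid Y']$ and $M=\mathbb EH^2=\mathrm{mmse}(e^{-\delta}\gamma)$. We may assume $0<M\le1$. The variable $H$ is orthogonal to functions of $Y'$, and $\|H\|_4\le2$. Two applications of Hölder's inequality give
$$M=\mathbb E\big[H\,(g-(Tf)(Y'))\big]\le\|H\|_{2/(1-\epsilon)}\,\Gamma\sqrt R\le M^{1/2-\epsilon}\,2^{2\epsilon}\,\Gamma\sqrt R .$$
Thus $R\ge M(M/4)^{2\epsilon}\Gamma^{-2}$. Using $e^{-x}\ge1-x$ and $M\log(4/M)\le\log4$, we get
$$M-R\le2\epsilon\log4+2\log\Gamma .$$
By homogeneity, every real target in $L^4$ satisfies
$$M-R\le C_2\,\|g\|_4^2\,\sqrt\delta\log(W/\delta)\tag{7}$$
for a universal constant $C_2$.

**Vector targets.** Let $\nu$ be an independent standard Gaussian vector in the output space. For fixed $\nu$, the function $\nu\cdot f$ is a sum of $W+1$ ridge functions, one of which is affine. Apply (7) to $\nu\cdot f$ and $\nu\cdot g$, and average over $\nu$.

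The left side averages to $\mathrm{mmse}(e^{-\delta}\gamma)-\mathrm{mse}(f,\gamma)$. On the right side,
$$\mathbb E_\nu\|\nu\cdot g\|_4^2\le(3\,\mathbb E|g|^4)^{1/2}\le\sqrt3,$$
and $\log((W+1)/\delta)\le2\log(W/\delta)$. ∎

### B.2 Proof of Corollary 2

Let $\ell=\log(2W/h)$. Since $h\le1$, we have $\ell\ge\log2$ and $\log(W/\delta_W)\le\log(1/c)+4\ell$. A small universal $c$ therefore ensures that $\delta_W\le1/2$ and $C\sqrt{\delta_W}\log(W/\delta_W)\le h/2$.

For $\gamma$ in the stated range, Theorem 1 and monotonicity give
$$\mathrm{mse}(f,\gamma)\ge\mathrm{mmse}(e^{-\delta_W}\gamma)-\frac h2\ge\mathrm{mmse}(\gamma_0)-\frac h2\ge\mathrm{mmse}(\gamma)+\frac h2 .$$
The range has length at least $\gamma_0\delta_W/2$, and the integrand of $\mathcal E$ is nonnegative elsewhere. ∎

### B.3 Proof of Corollary 3

We use the following theorem on polar codes (Arıkan, 2009; Guruswami & Xia, 2015; Mondelli et al., 2016). Fix a binary-input symmetric memoryless channel. There is $\beta\in(0,1)$ such that, for every large power of two $d$, some code of length $d$ has rate at least the capacity minus $d^{-\beta}$. It has a decoder that uses $O(d\log d)$ operations and has block error probability at most $d^{-\beta}$.

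Apply this to the channel that adds standard Gaussian noise to $\pm1$, and let $x_1$ be a uniform codeword. The time $\tau=1/2$ corresponds to $\gamma=1$. There the decoder has MSE at most $4d^{-\beta}$, which proves part 1.

Let $m_0(\gamma)$ be the optimal MSE for a single uniform sign. Estimating each coordinate separately shows that $\mathrm{mmse}\le m_0$. By Guo et al. (2005), measured in nats, the capacity is $\frac12\int_0^1m_0$ and the mutual information $I(x_1;y_1)$ is $\frac d2\int_0^1\mathrm{mmse}$. Fano's inequality shows that $I(x_1;y_1)/d$ is within $O(d^{-\beta})$ of the capacity. Hence, for every $\delta>0$,
$$(1-e^{-\delta})\big(m_0(1)-\mathrm{mmse}(e^{-\delta})\big)\le\int_0^1(m_0-\mathrm{mmse})\,d\gamma=O(d^{-\beta}).$$

Take $\delta$ to be a large constant times $d^{-\beta}$, so that $\mathrm{mmse}(e^{-\delta})\ge m_0(1)/2$. By Theorem 1, a network with MSE at most $\varepsilon_0=m_0(1)/4$ has $\log(W/\delta)=\Omega(d^{\beta/2})$. Part 2 follows with $c'=\beta/3$. ∎

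## C Proofs of the upper bounds

In this appendix we rescale the observation to $y=\sqrt\gamma\,x_1+x_0$.

### C.1 Proof of Proposition 1

We use a standard importance sampling bound (see Agapiou et al., 2017). Let $\beta=\gamma d\le\kappa^2$, and set
$$e_g(y)=\exp\big(\sqrt\beta\,g\cdot y-\beta|g|^2/2\big),\qquad L(y)=\mathbb E_g\,e_g(y).$$
The law of $y$ has density $L$ with respect to the Gaussian measure, and the posterior mean is $m=\mathbb E_g[g\,e_g]/L$.

Draw copies $g_1,\dots,g_n$ of $g$, independent of each other and of $y$. Put $q_i=e_{g_i}/L$ and $\hat m=\sum_iq_ig_i/\sum_iq_i$. Since $|\hat m-m|\le2$,
$$|\hat m-m|\le\Big|\frac1n\sum_iq_i(g_i-m)\Big|+2\Big|\frac1n\sum_i(q_i-1)\Big| .$$
Given $y$, both sums have independent centered terms. Hence $\mathbb E|\hat m-m|^2\le16\,\mathbb Eq_1^2/n$. Jensen's inequality gives $1/L\le\mathbb E_{g_2}[1/e_{g_2}]$, and a Gaussian integral then gives
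$$\mathbb Eq_1^2\le\mathbb Ee^{\beta|g_1-g_2|^2}\le e^{4\kappa^2}.$$
So we can fix $n=n(\kappa,\varepsilon)$ and points $g_i$ for which $\mathbb E_y|\hat m-m|^2\le\varepsilon/4$.

The coefficients of the $g_i$ in $\hat m$ are the softmax of the $n$ affine functions $\log e_{g_i}(y)$. Their second moments are bounded in terms of $\kappa$. With probability at least $1-\varepsilon/32$, they therefore lie in a box that depends only on $\kappa$ and $\varepsilon$.

Extend the softmax from this box to a continuous periodic map by reflection. Its Fejér means are trigonometric polynomials with values in the simplex, and they converge uniformly. Substituting a sufficiently accurate one in $\hat m$ gives a network $f$ with $\mathbb E|f-\hat m|^2\le\varepsilon/4$. Its width depends only on $\kappa$ and $\varepsilon$, and
$$\mathrm{mse}(f,\gamma)-\mathrm{mmse}(\gamma)=\mathbb E|f-m|^2\le\varepsilon.\qquad∎$$

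### C.2 Proof of Proposition 2

**Part 1.** We use the sparse mixture detection model (see Donoho & Jin, 2004). Let $g$ be uniform on $\{0,1\}$. If $g=0$, set $x_1=0$. If $g=1$, let the coordinates of $x_1$ be independent Bernoulli variables with mean $q=d^{-3/5}$.

Put $r_i=e^{\sqrt\gamma\,y_i-\gamma/2}$ and $V(\gamma)=dq^2(e^\gamma-1)$. Define $\gamma_\pm$ by $V(\gamma_\pm)=100^{\pm1}$. Then $\gamma_\pm=\frac15\log d\pm\log100+o(1)$. So $\delta=\log(\gamma_+/\gamma_-)\le47/\log d$ for large $d$.

The likelihood ratio between the classes is $L=\prod_i(1+q(r_i-1))$. Write $\mathbb E_0$ for the expectation given $g=0$. Then $\mathbb E_0(L-1)^2\le e^{V}-1$, and hence
$$\mathrm{mmse}(\gamma_-)=\frac14-\frac18\,\mathbb E_0\frac{(L-1)^2}{L+1}\ge0.24 .$$

At $\gamma_+$, take $f=\frac q{100}\sum_i(r_i-1)$, which has width $d$. We have $\mathbb E[f\mid g]=g$. Both conditional variances are at most
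$$\frac{V+dq^3e^{3\gamma_+}}{100^2}=0.01+O(d^{-1/5}).$$

**Part 2.** Let $x_1=\sqrt d\,e_I$, where $e_I$ is a uniformly random coordinate vector. Put $B=\sqrt{2\log d}$, and define $\gamma_\pm$ by $\sqrt{\gamma_\pm d}=B\pm3$. Then $\delta=\log(\gamma_+/\gamma_-)\sim12/B$, so $\log d\sim72/\delta^2$. Let $\bar\Phi$ be the standard Gaussian tail function.

At $\gamma_+$, the network $f(y)=\sum_je_j\mathbf 1\{y_j>B\}$ has MSE at most $\bar\Phi(3)+d\,\bar\Phi(B)=\bar\Phi(3)+o(1)$.

At $\gamma_-$, let $\pi$ be the posterior law of $I$. The maximum of $d-1$ independent standard Gaussians is $B+o(1)$ in probability. Therefore
$$1-\mathrm{mmse}(\gamma_-)=\mathbb E\sum_j\pi_j^2\le\mathbb E\max_j\pi_j=\mathbb P\big(\arg\max_jy_j=I\big)=\bar\Phi(3)+o(1).$$
Since $\bar\Phi(3)<0.002$, both claims follow. ∎
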